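# How Much Curvature Must Agents Exchange? Sharp Bounds for Differentiable Distributed Optimization Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract:** In dimension $d$, Newton-Raphson Consensus transmits $d(d+3)/2$ numbers per message. On quadratic costs it converges as fast as the network can average, whatever the condition number $\kappa$. We prove that dropping a single number forfeits the whole worst-case advantage over first-order methods. The result covers protocols that are differentiable at equilibrium and stationary, meaning that agents who share one cost keep repeating one message, continuous in that cost. Local memory and computation are otherwise unrestricted. With fewer than $d(d+3)/2$ numbers, in every dimension and on every network of at least $(k+1+\sqrt\kappa)^2$ agents, the worst-case relative error after $k$ steps is at least $\frac14\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{k+1}$. On complete networks, $d$ numbers already attain this rate. We also treat differentiable protocols that quantize curvature. For $d\ge2$ and large complete networks, attaining the rate of a condition number $\tau\in[15,\kappa]$ takes $\frac12\lfloor d^2/4\rfloor\log_2(\kappa/\tau)$ bits, up to an additive $O(d^2+\log\log\kappa)$.

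*Keywords:* second order methods, distributed minimization, message size, lower bounds

## 1. INTRODUCTION

Agents that minimize a sum of private costs can usually afford to compute much more than they can afford to transmit. The imbalance is most visible in second-order methods, where inverting a local Hessian is routine while sending it is expensive. It is thus important to know how much curvature has to travel through the network.

The available algorithms fall into three families, according to whether they exchange all of the Hessian, part of it, or none of it.

The prototype of the first family is the Newton-Raphson Consensus (NRC) of Zanella et al. (2012a,b); see also Varagnolo et al. (2016) and, for recent regularized methods, Agafonov et al. (2026). On quadratic costs it reduces to two parallel averages, so that conditioning does not affect its rate.

The second family compresses the Hessian. The Jacobi variant of NRC sends only the diagonal, and Bof et al. (2017, Remark IV.1) expect this saving to slow convergence. Other schemes quantize the matrix (Alimisis et al., 2021) or transmit it gradually (Safaryan et al., 2022).

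The third family uses local Hessians but sends only vectors. Examples are DANE (Shamir et al., 2014), ESOM (Mokhtari et al., 2016) and Network-GIANT (see Das et al., 2026).

Existing lower bounds do not locate the boundary between these families. The $\sqrt\kappa$ bounds of Arjevani and Shamir (2015) and Scaman et al. (2017) restrict the agents to certain linear spans, and need the dimension to grow with the number of steps. A span restriction also appears in Wang (2026, App. C). Arjevani and Shamir (2015) further prove an $\Omega(d^2)$ bit bound, for a single round.

Our aim is to find this boundary in every fixed dimension, for deterministic protocols that are differentiable at equilibrium. We obtain three results.

1. For stationary protocols on large networks there is an exact threshold at the message size of NRC. Below it, no protocol beats the rate of the Chebyshev iteration (Thm. 4). In the scalar setting of Zanella et al. (2012a), both transmitted numbers are therefore necessary.
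2. For quantized curvature on large complete networks the transition is gradual: roughly, every $\lfloor d^2/4\rfloor$ bits halve the number of steps (Thm. 6).
3. The size condition on the network cannot simply be dropped. Still, stationary messages below the threshold exclude a speed independent of $\kappa$ even for two agents (Thm. 7).

The central observation is that, when a protocol cannot tell two Hessians apart, its linear response is a low-degree polynomial in the *fraction of agents* holding each of them. This remains true however the agents process their own Hessians.

The tools are borrowed. Symmetrization and approximate degree come from Minsky and Papert (1969) and Nisan and Szegedy (1994). Arjevani and Shamir (2016) used polynomial approximation in a problem parameter for oblivious first-order methods. Counting smooth real messages goes back to Abelson (1980), and Olshevsky and Tsitsiklis (2010) proved lower bounds for smooth averaging protocols. The use of the Borsuk-Ulam theorem against continuous encodings is standard (DeVore et al., 1989).

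Secs. 2 and 3 set up the model and the notation. Sec. 4 records the upper bounds, Sec. 5 states the main results, Sec. 6 gives examples, and Sec. 7 concludes. The proofs are in the Appendix.

## 2. PROBLEM FORMULATION

Fix $d\ge1$ and $\kappa>1$. Each of $N\ge2$ agents holds a cost

$$f_i(x)=\tfrac12(x-b_i)^TH_i(x-b_i),\qquad I\preceq H_i\preceq\kappa I,\quad b_i\in\mathbb R^d, \tag{1}$$

which we identify with the pair $(H_i,b_i)$. The agents seek the minimizer $x^*$ of $\overline f:=\frac1N\sum_if_i$, whose Hessian is $\overline H$. Lower bounds for (1) carry over to every larger class of costs.

The network is an arbitrary sequence of directed graphs. At step $t=1,\dots,k$, agent $i$ forms a message $m_i(t)\in\mathbb R^p$, which is delivered to its current out-neighbors. A *protocol* is a collection of maps

$$\begin{aligned}m_i(t)&=M_{i,t}(H_i,b_i;\ \text{messages received by } i \text{ before step } t),\\ x_i(k)&=O_{i}(H_i,b_i;\ \text{messages received by } i \text{ up to step } k).\end{aligned}\tag{2}$$

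The maps may depend on $\kappa$, $k$ and the entire graph sequence. The model includes asynchronous gossip, and also the *complete network*, in which everybody hears everybody at every step.

We measure the error relative to that of the local minimizers, which the agents can find without communicating. Let $\|x\|_H^2:=x^THx$. The *error factor* $E_k\in[0,\infty]$ is the least constant such that, for all costs (1),

$$\max_i\|x_i(k)-x^*\|_{\overline H}\le E_k\max_i\|b_i-x^*\|_{\overline H}. \tag{3}$$

Thus $E_k^2$ is the guaranteed reduction of the largest excess cost $\overline f(x_i)-\overline f(x^*)$.

What matters is the traffic that a protocol generates when there is no error to correct.

**Definition 1.** The *idle run* of a cost $(H,b)$ is the execution in which every agent holds that cost. Its *transcript* is the list of the messages of all the agents at all the $k$ steps.

- The *idle dimension* is the least $q$ such that the transcript is a function of $\pi(H,b)$, for some continuous map $\pi$ with values in $\mathbb R^q$.
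- The protocol is *stationary* if all messages in the transcript equal one vector, which depends continuously on $(H,b)$.
- The protocol uses *$B$ curvature bits* if, for each fixed $b$, the transcript takes at most $2^B$ values.

A stationary protocol has idle dimension at most its message size $p$. If instead all agents cycle through the same $r$ messages, continuous in the cost, the idle dimension is at most $rp$.

**Assumption 2. (Differentiability).** For every cost $(H,b)$, the maps (2), with $H_i=H$ held fixed, are differentiable in their remaining arguments at the values that these take in the idle run of $(H,b)$.

Ass. 2 imposes nothing on the dependence on the local Hessian. It also permits arbitrary safeguards that are inactive near the idle run.

## 3. NOTATION

We set

$$D:=\frac{d(d+3)}2,\qquad \rho(\lambda):=\frac{\sqrt\lambda-1}{\sqrt\lambda+1},\qquad g_\lambda(w):=\frac{\lambda w}{1+(\lambda-1)w}.$$

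The number $D$ is the dimension of the set of costs (1). We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $T_n$ for the Chebyshev polynomials.

A *chain* is a sequence of agents in which each one hears the preceding one, at strictly increasing steps. A chain contains at most $k+1$ agents, and possibly far fewer in asynchronous gossip.

## 4. NEWTON-RAPHSON CONSENSUS AND ITS FIRST-ORDER VARIANT: THE UPPER BOUNDS

Let $P(t)$ be doubly stochastic matrices compatible with the graphs. On the costs (1) the correction terms of NRC vanish, and with a unit step size it becomes Alg. 1.

> **Algorithm 1** NRC on quadratic costs (Zanella et al., 2012a,b)
>
> *(initialization)* $y_i=H_ib_i$, $\ z_i=H_i$
>
> *(consensus, for $t=1,\dots,k$)* send $(y_i,z_i)$, then set $(y_i,z_i)\leftarrow\sum_jP_{ij}(t)(y_j,z_j)$
>
> *(local guess)* $x_i=z_i^{-1}y_i$

At the opposite extreme, Alg. 2 exchanges no curvature.

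> **Algorithm 2** Chebyshev gradient consensus on the complete network
>
> *(step 1)* send $b_i$, and set $x=\frac1N\sum_jb_j$
>
> *(steps $2,\dots,k$)* send $x-\nabla f_i(x)$, recover $\nabla\overline f(x)$ by averaging, and perform one Chebyshev iteration for the interval $[1,\kappa]$ (Saad, 2003, Chap. 12)

Both protocols are stationary and satisfy Ass. 2, with $p=D$ and $p=d$ respectively. The following estimates are elementary, and serve only as benchmarks.

**Proposition 3.** Let $W:=P(k)\cdots P(1)$ and $\eta:=\max_{i,j}|NW_{ij}-1|$. If $\eta<1$, then Alg. 1 has $E_k\le\sqrt d\,\eta/(1-\eta)$ for every $\kappa$. Alg. 2 has $E_k\le2\rho(\kappa)^{k-1}$.

## 5. THE PRICE OF SHORTER MESSAGES

One might expect the best rate to improve steadily as $p$ grows from $d$ to $D$. It does not.

**Theorem 4. (Threshold).** Consider any network and any protocol satisfying Ass. 2. Let $n$ bound the number of agents in a chain; $n=k+1$ is always admissible.

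(i) If the idle dimension is less than $d$, then $E_k\ge1$.

(ii) If the idle dimension is less than $D$ and $\sqrt N\ge n+\sqrt\kappa$, then

$$E_k\ge\tfrac14\,\rho(\kappa)^n. \tag{4}$$

Together with Prop. 3, this determines the optimal rate for every message size.

**Corollary 5.** Consider the complete network with $k\ge1$ and $\sqrt N\ge k+1+\sqrt\kappa$. The infimum of $E_k$ over stationary protocols satisfying Ass. 2 is as follows.

| Message size | Optimal error factor |
|---|---|
| $p<d$ | $1$ |
| $d\le p<d(d+3)/2$ | between $\frac14\rho(\kappa)^{k+1}$ and $2\rho(\kappa)^{k-1}$ |
| $p\ge d(d+3)/2$ | $0$, attained by NRC |

Quantizers are discontinuous, so counting continuous coordinates says little about them. The next result needs no continuity in $H$.

**Theorem 6. (Quantized curvature).** Let $d\ge2$ and $\nu:=\lfloor d^2/4\rfloor$.

(i) On any network with $\sqrt N\ge k+1+\sqrt\kappa$, every protocol that satisfies Ass. 2 and uses $B$ curvature bits has

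$$E_k\ge\tfrac14\,\rho(\kappa_B)^{k+1},\qquad \kappa_B:=1+(\kappa-1)4^{-B/\nu}.$$

(ii) On the complete network, for each $\tau\in[1,\kappa]$, some protocol satisfying Ass. 2 has $E_k\le2\rho(15\tau)^{k-1}$ and uses

$$B\le\frac\nu2\log_2\frac\kappa\tau+\log_2\ln\frac{6\kappa}\tau+5d^2$$

curvature bits. Each agent sends its $B$ bits once, and $d$ real numbers per step.

In particular, a speed independent of both $\kappa$ and $N$ costs $(\nu/2+o(1))\log_2\kappa$ bits, as $\kappa\to\infty$ with $d$ fixed.

It remains to see what happens when the network is small compared with $\kappa$.

**Theorem 7. (Small networks).** In (i) and (ii), consider any network and any protocol that satisfies Ass. 2 and has idle dimension less than $D$.

(i) If $2\le k+1\le\frac12\sqrt{\min(\kappa,N)}$, then $E_k\ge1/36$.

(ii) There is $\kappa_0=\kappa_0(N,d,p,k)$ such that $E_k>1/(200d)$ whenever $\kappa\ge\kappa_0$.

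(iii) Let $d=1$, $L:=1+\lceil\log_2\kappa\rceil$ and $\epsilon\in(0,1)$. On the complete network, some stationary protocol with $p=1$ satisfying Ass. 2 reaches $E_k\le\epsilon$ in $O(\sqrt N\,L\log(L/\epsilon))$ steps.

For scalar problems on the complete network, $\sqrt{\min(\kappa,N)}$ is thus the right order for one-number messages, up to logarithmic factors. With two numbers, one step suffices.

**Remark 8.** Ass. 2 cannot be removed. On the complete network, let the agents compute $\overline b=\frac1N\sum_ib_i$, then $r=\frac1N\sum_i|b_i-\overline b|$, and then the averages of $rH_i$ and $H_i(b_i-\overline b)$. The idle dimension is $d$, yet a division by $r$ yields $x^*$. Conjugate gradients, secant updates and line searches similarly involve ratios of vanishing quantities, and our bounds do not cover them.

**Remark 9.** A protocol can escape Thm. 4 by sending the whole Hessian in a start-up phase. This does not help after a loss of connectivity. Consider a rule $s_i\leftarrow T\big(s_i,\sum_jP_{ij}(t)m_j\big)$ under which an isolated agent converges to a rest state, whose message is continuous in its cost. Started from these rest states, the rule is a stationary protocol. If this protocol satisfies Ass. 2, Thm. 4 bounds the speed of recovery after reconnection.

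## 6. EXAMPLES

### 6.1 Existing methods

Start each agent at its local minimizer, with zero dual variables and prescribed step sizes. Suppose that a method is linear on quadratic costs and transmits only iterates, gradients, search directions or multipliers. In the idle run these all equal $b$ or $0$, so the idle dimension is at most $d$. This applies to gradient tracking, ADMM, DANE, ESOM and Network-GIANT.

The Jacobi variant of NRC has idle dimension at most $2d$, which is less than $D$ for $d\ge2$. Block-diagonal approximations with at least two blocks also stay below $D$. So does any common continuous sketch of the Hessian with fewer than $d(d+1)/2$ entries. All these methods obey (4), however their parameters are tuned.

### 6.2 Symmetric gossip on the hypercube

Let $N=2^r$, and at step $t$ let each agent average with its neighbor along coordinate $t$. NRC is exact after $\log_2N$ steps. If $\kappa\ge N\ge16$, Thm. 7(i) shows that a differentiable stationary protocol with one number fewer needs more than $\frac12\sqrt N-1$ steps to get below the error factor $1/36$.

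### 6.3 Poorly connected networks

Take $G\ge2$ paths of $2\Delta$ agents each, and join their first vertices into a clique. Give weight $1/4$ to path edges and $1/(4G)$ to clique edges. If $\Lambda$ is the Laplacian of one path and $e_1$ marks its first vertex, the eigenvalues of $4(I-P)$ are those of $\Lambda$ and of $\Lambda+e_1e_1^T$. Hence the spectral gap is $\gamma=\Theta(\Delta^{-2})$, uniformly in $G$.

A chain meets at most $n=1+\lfloor k/(2\Delta)\rfloor$ of the outer halves of the paths. Use these halves as the groups in Prop. 12 below, with the two costs found in the proof of Thm. 4. Under Ass. 2, if the idle dimension is less than $D$ and $\sqrt G\ge n+\sqrt\kappa$, we obtain

$$E_k\ge\tfrac18\,\rho\big(\tfrac{\kappa+1}2\big)^n.$$

For large $\kappa$, small $\epsilon$ and sufficiently large $G$, accuracy $\epsilon$ thus takes $\Omega(\sqrt{\kappa/\gamma}\,\log(1/\epsilon))$ steps. This is the order found by Scaman et al. (2017) for first-order methods. Here it holds in every dimension, even with almost all of the Hessian transmitted. By the proof of Prop. 3, NRC with Chebyshev-accelerated averaging needs only $O(\gamma^{-1/2}\log(Nd/\epsilon))$ steps.

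## 7. CONCLUSIONS AND FUTURE WORKS

Among differentiable stationary protocols, NRC has the shortest message that gives a speed independent of the condition number on quadratic costs. On large networks, no shorter message improves on the worst-case first-order rate. Within the differentiable class, it is therefore useful to lower the precision of the transmitted curvature, but not its dimension.

Two kinds of protocols remain outside the analysis. The first are those that violate Ass. 2. The second are those in which identifiers or private randomness make different agents send different sketches, so that short messages have full idle dimension. The exact complexity for $d\ge2$ and $N\ll\kappa$ is also left open.

## Appendix A. PROOFS

### A.1 Proof of Proposition 3

Let $r_j:=b_j-x^*$ and $\xi:=x_i(k)-x^*$. Since $\sum_jH_jr_j=0$,

$$z_i\xi=\sum_j\big(W_{ij}-\tfrac1N\big)H_jr_j,\qquad z_i\succeq(1-\eta)\overline H.$$

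Multiplying by $\xi^T$ and applying the Cauchy-Schwarz inequality gives

$$(1-\eta)\|\xi\|_{\overline H}^2\le\eta\,\|\xi\|_{\overline H}\Big(\frac1N\sum_j\|r_j\|_{H_j}^2\Big)^{1/2}.$$

Moreover $H_j\preceq\operatorname{tr}(\overline H^{-1}H_j)\,\overline H$, and these traces average to $d$. The first claim follows.

In Alg. 2, the error after step 1 is at most $\max_j\|r_j\|_{\overline H}$. The remaining steps multiply it by at most $1/T_{k-1}\big(\frac{\kappa+1}{\kappa-1}\big)\le2\rho(\kappa)^{k-1}$. ∎

### A.2 Two costs with the same transcript

In all lower bounds we may assume $E_k<\infty$. By (3), every agent then outputs $b$ in the idle run of $(H,b)$. We call two costs *twins* if their idle runs have the same transcript.

**Lemma 10.** Give each agent either one of two twins. Then every agent sends, receives and outputs exactly what it does in the idle run of its own cost. In particular, if some twins have different minimizers, then $E_k\ge1$.

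*Proof.* Suppose that all messages before step $t$ agree with the common transcript. Then the arguments of $M_{i,t}$ are those of the idle run of the cost of $i$, so $m_i(t)$ agrees with it too. Induction gives the first claim.

Each agent therefore outputs its own minimizer. If both twins are present and their minimizers differ, the two maxima in (3) are equal and positive. ∎

The next lemma is a grid version of Chebyshev's best approximation of a simple pole (see Achieser, 1956).

**Lemma 11.** Let $\lambda>1$, and let $n,G$ be positive integers with $\sqrt G\ge n+\sqrt\lambda$. Every polynomial $q$ of degree at most $n$ satisfies

$$\max_{j=0,\dots,G}|q(j/G)-g_\lambda(j/G)|\ge\tfrac14\rho(\lambda)^n.$$

*Proof.* Write $\rho=\rho(\lambda)$. For $\theta\in[0,\pi]$ put

$$w=\sin^2(\theta/2),\qquad c=\cos\theta=1-2w,\qquad z=e^{\mathrm i\theta},\qquad a=1+(\lambda-1)w.$$

Since $\lambda-1=4\rho/(1-\rho)^2$, we have $|1-\rho z|^2=(1-\rho)^2a$. Define

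$$r(w):=\operatorname{Re}\Big[z^n\frac{z-\rho}{1-\rho z}\Big]=\frac{T_{n+1}(c)-2\rho T_n(c)+\rho^2T_{n-1}(c)}{(1-\rho)^2a}.$$

The denominator vanishes at $c=(\rho+\rho^{-1})/2$, where the numerator equals $\frac12\rho^{-n-1}(1-\rho^2)^2$. Hence $r$ is the sum of a polynomial of degree $n$ and of $(1+\rho)^2/(2\rho^{n+1}a)$. On the other hand, $g_\lambda=\frac{(1+\rho)^2}{4\rho}(1-1/a)$. It follows that

$$q^*:=g_\lambda+\tfrac12\rho^nr$$

is a polynomial of degree at most $n$.

The bracket defining $r$ has modulus one. Thus $r=\cos\psi(\theta)$, where

$$\psi(0)=0,\qquad\psi(\pi)=(n+1)\pi,\qquad 0<\psi'=n+\frac{1-\rho^2}{|1-\rho z|^2}\le n+\sqrt\lambda.$$

For $0\le\alpha\le\beta\le\pi/2$ we have $\sin^2\beta-\sin^2\alpha\ge\sin^2(\beta-\alpha)$. So every $\theta$ lies within $\arcsin(G^{-1/2})$ of an angle whose $w$ is a grid point. Since $G\ge4$, this distance is at most $\pi/(3\sqrt G)$, and over it $\psi$ changes by at most $\pi/3$.

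Rounding the angles at which $\psi=j\pi$ gives grid points $w_0<\dots<w_{n+1}$ with $(-1)^jr(w_j)\ge\frac12$. If the lemma failed, $q^*-q$ would alternate strictly in sign at these $n+2$ points. This is impossible for a polynomial of degree at most $n$. ∎

**Proposition 12.** Let Ass. 2 hold. Let $(H^0,b)$ and $(H^1,b)$ be twins with $H^1v=\lambda H^0v$, where $v\ne0$ and $\lambda>1$. Take $G$ disjoint groups of $\phi N/G$ agents each, and suppose that no chain meets more than $n$ groups. Put $\lambda':=1+\phi(\lambda-1)$. If $\sqrt G\ge n+\sqrt{\lambda'}$, then

$$E_k\ge\tfrac\phi4\,\rho(\lambda')^n.$$

*Proof.* For $\sigma\in\{0,1\}^G$, assign type 1 to the agents of the groups $l$ with $\sigma_l=1$, and type 0 to all other agents. Give the cost $(H^1,b+\delta v)$ to type 1 and the cost $(H^0,b)$ to type 0. A dot denotes the derivative in $\delta$ at $0$.

*Step 1: the response has low degree.* By Lemma 10, at $\delta=0$ each agent follows the idle run of its own type. Ass. 2 and the chain rule give

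$$\dot m_i(t)=A_{i,t}\,\dot b_i+\sum_{s<t}\ \sum_{j\text{ heard by }i\text{ at step }s}C_{i,t,j,s}\,\dot m_j(s), \tag{5}$$

and the same formula, with $s\le k$, for $\dot x_i(k)$. The vector $\dot b_i$ and the Jacobians $A_{i,t}$, $C_{i,t,j,s}$ depend on $\sigma$ only through the type of agent $i$.

Unrolling (5) expresses $\dot x_1(k)$ as a sum of terms, each depending only on the types along one chain. Each term thus depends on at most $n$ coordinates of $\sigma$. With $\ell(x):=v^TH^0x/v^TH^0v$, the function $J(\sigma):=\ell(\dot x_1(k))$ is therefore a multilinear polynomial of degree at most $n$.

*Step 2: the response approximates a rational function.* Let $w:=\frac1G\sum_l\sigma_l$. Then $\overline Hv=(1+(\lambda'-1)w)H^0v$, whence

$$x^*=b+\delta\,g_\lambda(\phi w)\,v.$$

As $0\le g_\lambda(\phi w)\le1$, the right side of (3) is at most $E_k|\delta|\,\|v\|_{\overline H}$. Since $\overline Hv$ is parallel to $H^0v$, we also have $\|x\|_{\overline H}\ge|\ell(x)|\,\|v\|_{\overline H}$ for all $x$. Dividing (3) by $|\delta|$ and letting $\delta\to0$ yields

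$$|J(\sigma)-g_\lambda(\phi w)|\le E_k. \tag{6}$$

*Step 3: symmetrization.* Average (6) over all $\sigma$ with exactly $j$ ones. A product of $h$ distinct coordinates has average $\binom jh/\binom Gh$, which is a polynomial of degree $h$ in $j$. So some polynomial $q$ of degree at most $n$ satisfies $|q(w)-g_\lambda(\phi w)|\le E_k$ at every $w=j/G$.

Finally, $g_\lambda(\phi w)=(\phi\lambda/\lambda')\,g_{\lambda'}(w)$ and $\phi\lambda/\lambda'\ge\phi$. Lemma 11 completes the proof. ∎

### A.3 Proof of Theorem 4

The Borsuk-Ulam theorem states that a continuous map from the unit sphere of a $q$-dimensional normed space to $\mathbb R^{q-1}$ takes equal values at two antipodal points.

For (i), apply it to $b\mapsto\pi(I,b)$ on $|b|=1$, and use Lemma 10.

For (ii), consider the pairs $(S,b)$ with $S$ symmetric and $\max(\|S\|,|b|)=1$. They form the unit sphere of a $D$-dimensional space. Apply the theorem to

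$$(S,b)\mapsto\pi\big(H(S),b\big),\qquad H(S):=\tfrac{\kappa+1}2I+\tfrac{\kappa-1}2S.$$

We obtain twins $(H(S),b)$ and $(H(-S),-b)$. If $b\neq0$, then $E_k\ge1$ by Lemma 10.

Otherwise $\|S\|=1$. After possibly replacing $S$ by $-S$, there is $v\ne0$ with $Sv=v$. Then $H(S)v=\kappa v$ and $H(-S)v=v$. Prop. 12, with $\lambda=\kappa$ and every agent forming its own group, gives (4). ∎

### A.4 Proof of Theorem 6

*(i)* Split $x=(\xi,\zeta)$ into blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. The matrices $X$ mapping the first block to the second form a space of dimension $\nu$. For $\|X\|\le1$ define $H_X$ by

$$x^TH_Xx=|x|^2+\tfrac{\kappa-1}2|\zeta-X\xi|^2,$$

so that $I\preceq H_X\preceq\kappa I$.

The transcripts of the costs $(H_X,0)$ split the unit ball into at most $2^B$ classes. The closure $\mathcal A$ of some class has at least a fraction $2^{-B}$ of the volume. By the Brunn-Minkowski inequality, $\operatorname{vol}(\mathcal A-\mathcal A)\ge2^\nu\operatorname{vol}(\mathcal A)$. Hence this class has diameter at least $2^{1-B/\nu}$.

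For any $0<\eta<2^{1-B/\nu}$, the class therefore contains $X,X'$ with $|(X-X')\xi|\ge\eta$ for a unit vector $\xi$. At $x=(\xi,X\xi)$ we have $|x|^2\le2$, and so

$$\frac{x^TH_{X'}x}{x^TH_Xx}\ge1+\frac{(\kappa-1)\eta^2}4.$$

The largest eigenvalue $\lambda$ of $H_X^{-1}H_{X'}$ lies between this number and $\kappa$. Apply Prop. 12 with singleton groups, and let $\eta\uparrow2^{1-B/\nu}$.

*(ii)* We first construct a codebook. The Thompson distance between positive definite matrices $A,A'$ is the least $t$ with $e^{-t}A\preceq A'\preceq e^tA$. Both this distance and the measure $(\det A)^{-(d+1)/2}dA$ are invariant under congruence.

By the Jacobian of the spectral decomposition (Muirhead, 1982, Chap. 3), the matrices whose log-eigenvalues lie in a given interval of length $h$ have measure proportional to

$$V(h)=\int_{0\le s_1\le\dots\le s_d\le h}\ \prod_{i<j}2\sinh\frac{s_j-s_i}2\,ds,$$

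with a constant depending only on $d$.

The integrand is at most $\prod_ie^{c_is_i}$, where $c_i=i-\frac{d+1}2$. The positive $c_i$ sum to $\nu/2$, at most one $c_i$ vanishes, and the others satisfy $|c_i|\ge\frac12$. Integrating over $[0,h]^d$ gives, for $h\ge1$,

$$V(h)\le2^d\,h\,e^{\nu h/2}.$$

To bound $V(1)$ from below, restrict each $s_i$ to $\frac{i-1}d+[0,\frac1{2d}]$. Using $2\sinh(t/2)\ge t$ and $d^j/j!\le e^d$, we get

$$V(1)\ge(2d)^{-d}\prod_{j=0}^{d-1}\frac{j!}{(2d)^j}\ge(4e)^{-d^2}.$$

Choose a maximal subset of $\{I\preceq A\preceq(2\kappa/\tau)I\}$ with pairwise distances greater than $1$. The balls of radius $\frac12$ around its points are disjoint. It therefore has at most $V(h)/V(1)$ elements, where $h=\ln(2e\kappa/\tau)$. Taking logarithms shows that they can be indexed with the stated number of bits.

At step 1, agent $i$ sends $b_i$ and the index of a codeword $A_i$ within distance $1$ of $I+H_i/\tau$. Receivers round the index to the nearest integer, so decoding is locally constant. Everybody forms $A:=\frac\tau N\sum_iA_i$, which satisfies $e^{-1}A\preceq\overline H+\tau I\preceq eA$. Since $\overline H+\tau I\preceq2\tau\overline H$,

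$$\frac{A}{2e\tau}\preceq\overline H\preceq eA.$$

The agents then continue as in Alg. 2, preconditioned by $A$, on the interval $[1/(2e\tau),e]$. The ratio of its endpoints is $2e^2\tau<15\tau$, and $A^{-1}\overline H$ is self-adjoint for $\|\cdot\|_{\overline H}$. This gives the bound on $E_k$. The idle transcript depends only on $b$ and the index. ∎

### A.5 Proof of Theorem 7

*(i)* Put $s=\frac12\sqrt{\min(\kappa,N)}\ge2$, and restrict the protocol to costs with $H\preceq s^2I$. This increases neither $E_k$ nor the idle dimension. As $\sqrt N\ge k+1+s$, Thm. 4 gives $E_k\ge\frac14\big(\frac{s-1}{s+1}\big)^s$. This expression increases with $s$ and equals $1/36$ at $s=2$.

*(ii)* Suppose that $E_k\le1/(200d)$. Put $R:=(\ln\kappa)/(2d)$, and consider the costs $(\sqrt\kappa\,e^S,b)$ with $S$ symmetric and all entries of $S$ and $b$ in $[-R,R]$. We regard $\pi$ as a map from this $D$-dimensional cube to $\mathbb R^{D-1}$.

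*Step 1: on some fiber of $\pi$, some coordinate takes every value in $[-R,R]$.* Suppose not. By compactness, the preimage of every sufficiently small set then omits one value of each coordinate. Cover the image by finitely many such closed sets, with no point in more than $D$ of them. Split each preimage into disjoint closed pieces along the omitted values.

We obtain a finite closed cover of the cube in which no member meets two opposite faces and no point lies in more than $D$ members. Lebesgue's covering theorem (Hurewicz and Wallman, 1941, Chap. IV) states that no such cover exists.

*Step 2: many distant twins.* By Lemma 10, $b$ is constant on that fiber. So there are $\lfloor R\rfloor+1$ pairwise twins $(H^\alpha,b)$ whose matrices $S$ differ pairwise by at least $2$ in some entry. The logarithm is operator monotone and $\ln7<2$. Hence, for $\alpha\ne\beta$, the matrix $(H^\alpha)^{-1}H^\beta$ has an eigenvalue outside $[1/7,7]$.

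*Step 3: a matrix of bounded rank.* Give the cost $(H^\beta,b+\delta)$, with $\delta\in\mathbb R^d$, to a fixed set of $\lfloor N/2\rfloor$ agents. These form a fraction $w\in[\frac13,\frac12]$ of the network. Give $(H^\alpha,b)$ to the others.

Then $x^*=b+Q_{\alpha\beta}\delta$, where $Q_{\alpha\beta}=w\overline H^{-1}H^\beta$. This matrix is self-adjoint for $\|\cdot\|_{\overline H}$, and its eigenvalues are the numbers $g_\lambda(w)\in(0,1)$, for $\lambda$ in the spectrum of $(H^\alpha)^{-1}H^\beta$. If $\lambda\notin[1/7,7]$, then

$$|g_\lambda(w)-w|=\frac{w(1-w)|\lambda-1|}{1-w+w\lambda}\ge\frac14.$$

Thus $\operatorname{tr}[(Q_{\alpha\beta}-wI)^2]$ is $0$ for $\alpha=\beta$, and lies in $[1/16,d]$ otherwise.

Let $J_{\alpha\beta}$ be the Jacobian of $x_1(k)$ at $\delta=0$. By (3), $J_{\alpha\beta}-Q_{\alpha\beta}$ has norm at most $E_k$ as an operator for $\|\cdot\|_{\overline H}$. Consequently

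$$\Gamma_{\alpha\beta}:=\operatorname{tr}[(J_{\alpha\beta}-wI)^2]$$

differs from the previous trace by at most $3dE_k<1/64$. In the maximum norm, the rows of $\Gamma$ therefore have length at most $2d$ and mutual distances at least $1/32$. Comparing volumes in the row space gives

$$\lfloor R\rfloor+1\le(1+128d)^{\operatorname{rank}\Gamma}.$$

By (5), every entry of $J_{\alpha\beta}$ is a sum of products of a function of $\alpha$ and a function of $\beta$. The number of terms is bounded in terms of $N$, $p$ and $k$. Hence $\operatorname{rank}\Gamma$ is bounded in terms of $N,d,p,k$, and so are $R$ and $\kappa$.

*(iii)* The agents first compute the average $\overline b$ of the $b_i$. For $l=0,\dots,L-1$ put $h_i^l:=\min(2^{-l}H_i,1)$ and

$$a_l:=\frac1N\sum_ih_i^l,\qquad c_l:=\frac1N\sum_ih_i^l(b_i-\overline b),\qquad t_l:=\frac{\#\{i:H_i>2^l\}}N,$$

with $t_{-1}:=1$.

Let $q$ be the Chebyshev polynomial of degree $n$ for the interval $[\frac1{2N},1]$, normalized by $q(0)=1$. Then $|q|\le1$ on $[0,1]$. A degree $n=O(\sqrt N\log(L/\epsilon))$ ensures that $|q|\le\eta:=\epsilon/(8L)$ on $[\frac1{2N},1]$. The output is

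$$\overline b+\sum_{l=0}^{L-1}\big(q(t_l)-q(t_{l-1})\big)\,\frac{1-q(a_l)}{a_l}\,c_l. \tag{7}$$

Computing $c_l$ takes one step. Multiplying a commonly known number $y$ by an average $\frac1N\sum_i\varphi(H_i)$ also takes one step, in which agent $i$ sends $\varphi(H_i)y$. Each term of (7) is $c_l$ times polynomials in such averages, and costs at most $3n$ steps.

After the first step, the senders add $\overline b$ to every message and the receivers subtract it. All idle messages then equal $b$, so the protocol is stationary. Its maps are linear in $b_i$ and in the received messages, so Ass. 2 holds.

Let $r:=\max_i|b_i-\overline b|$, and note that $|c_l/a_l|\le r$. Let $l^*$ be the first index with $t_l=0$. The terms of (7) with $l>l^*$ vanish, and those with $l<l^*$ have modulus at most $4\eta r$. At $l=l^*$ we have $a_l\ge1/(2N)$ and $c_l/a_l=x^*-\overline b$, so that term is within $3\eta r$ of $x^*-\overline b$.

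The total error is at most $4\eta Lr\le\epsilon\max_i|b_i-x^*|$. ∎
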